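# The Exact Order of Small-Gain Welfare Seeking without a Consensus Filter

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Each of $n$ agents controls one action and measures one utility of the joint action, and the sum of the utilities is to be minimized. Menon and Baras achieve this by driving extremum seeking loops with a dynamic consensus filter. We determine the cost of doing without that filter. We study smooth periodic laws in which the actions move with a small gain $\epsilon$. An agent sees the actions and utilities of its neighbors and may use private stable linear filters of any dimension. Let $\beta$ be the least number such that every agent belongs to an $r$-dominating set $S$ of the communication graph with $r\ge1$ and $|S|+r\le\beta$. We prove that any such law that finds a nondegenerate minimizer for an open set of utilities needs $\Omega(\epsilon^{-\beta})$ periods to settle. We construct a locally convergent law that attains this bound, provided that every action affects the other utilities to first order at the minimizer and one sign per agent is known. On a path, $\beta=\sqrt{2n}+O(1)$, far below the diameter. Under the same coupling assumption, the best local exponent for agents without filters is $\beta$ or $\beta+1$, and it is exactly $n+2$ when there is no communication.**

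## I. Introduction

Consider $n\ge2$ agents. Agent $i$ chooses $u_i\in\mathbb R$ and measures the value of an unknown function $f_i(u)$ of the joint action. Their common task is

$$\min_{u\in\mathbb R^n}W(u),\qquad W=\sum_{i=1}^n f_i. \tag{P}$$

The solution of Menon and Baras [1] has two layers. A dynamic consensus filter, spread over a connected graph, gives every agent a running estimate of $W/n$. An extremum seeking loop then turns this estimate into a gradient step. The average step per dither period is proportional to the dither amplitude times the adaptation gain. If both are of size $\epsilon$, the step is of order $\epsilon^2$ on every connected graph.

This requires the consensus layer to be faster than the dither. When it is slowed down, the simulations in [1, Section IV-C] settle near a Nash equilibrium. We ask whether a better extremum seeking layer could make the consensus layer unnecessary. The agents may use any periodic dithers, any smooth nonlinearities, any private stable linear filters, and the measurements of their neighbors. We say that a law has *order* $\ell$ if it converges at rate $\epsilon^\ell$ per period, and we seek the least possible order.

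Without communication, standard extremum seeking leads to Nash equilibria [2], [3]. A hierarchy of gains can select a Stackelberg equilibrium instead [4]. The zeroth-order method of [5] solves (P) by relaying tables of measurements through the whole network.

Orders above two are studied in the Lie bracket approach to extremum seeking [6]–[8], where they give access to higher derivatives of a single cost. The closest work on networks is [9]. There, for a known separable objective, a bracket whose length is that of a path replaces a missing link. This suggests that the order for (P) should be governed by the diameter. We know of no earlier lower bound on it in terms of the graph.

The answer is a different graph parameter. Call a set $S$ of agents *$r$-dominating* if every agent is within distance $r$ of $S$, and put

$$\beta_i=\min\{|S|+r:\ r\ge1,\ i\in S,\ S\text{ is $r$-dominating}\},\qquad \beta=\max_i\beta_i. \tag{1}$$

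Our main result is that every law in the class that works on an open set of utilities has order at least $\beta$ (Theorem 1). If all cross effects are nonzero at the minimizer, order $\beta$ is attained (Theorem 2).

The two terms in (1) correspond to two ways of moving information. Relaying a signal over a link costs one factor of $\epsilon$. A signal can also jump across the network through the utilities, but it then acquires an unknown gain. Signals with different gains must be equalized before they are added, which costs one factor of $\epsilon$ for each such channel. Theorem 1 shows that no law does better than the best mixture of these two.

We also treat agents with no filters, under the same coupling assumption. Their best order is $\beta$ or $\beta+1$. With no links it is exactly $n+2$, and the extra unit is forced by conservation of volume (Theorem 3).

Signalling through the plant is an old idea in decentralized control [10], and it underlies the payoff-based algorithms [11], [12] for finite action sets. The minimum of $|S|+r$ appears in [13] as an estimate of the burning number of a graph.

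Section II defines the class of laws and describes their averaged dynamics. Section III proves the three theorems. Section IV evaluates $\beta$ for several networks, and Section V concludes.

### Notation

The communication graph $\mathcal G_c$ on $V=\{1,\dots,n\}$ is undirected and may be disconnected. Its distance $d$ is infinite between components. The set $N_k$ consists of $k$ and its neighbors. We write $\partial_k=\partial/\partial u_k$, $e_k$ for the unit vectors, and $\mathbf 1=\sum_k e_k$. Smooth means $C^\infty$. The positive constants $C,\lambda$ never depend on $\epsilon$ or $t$.

Taking $S=V$ in (1) gives $\beta\le n+1$. Adding one agent to an optimal set gives $\beta\le\min_i\beta_i+1$.

## II. Averaging with Private Filters

A *law* is a system

$$
\begin{aligned}
\dot z_k&=A_k(t)z_k+h_k\big(t,u_{N_k},f_{N_k}(u)\big),\\
\dot u_k&=\epsilon\, g_k\big(t,u_{N_k},f_{N_k}(u),z_k,\epsilon\big),\qquad k\in V.
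\end{aligned}\tag{2}
$$

The functions $A_k,h_k,g_k$ have period one in $t$ and are smooth, including at $\epsilon=0$. Each system $\dot z_k=A_k(t)z_k$ is exponentially stable and has any finite dimension. A law with no $z$ variables is *memoryless*.

With dither amplitude proportional to $\epsilon$ and time suitably rescaled, the extremum seeking block of [1] has this form, including its high-pass and low-pass filters. The consensus block does not, because it reads the filter states of neighbors.

*Assumption 1:* The utilities are smooth, and there is a point $u^*$ with $\nabla W(u^*)=0$ and $\nabla^2W(u^*)>0$.

Fix nominal utilities $f^0$ that satisfy this assumption at $u^0$. "For all $f$ near $f^0$" means for all smooth $f$ in some sufficiently small $C^m$ ball about $f^0$, for some $m\ge2$, with the norm taken on a compact neighborhood of $u^0$. Each such $f$ satisfies Assumption 1 at a unique point $u^*(f)$ near $u^0$.

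A law is *consistent* if, for all $f$ near $f^0$, every $\delta>0$ and all sufficiently small $\epsilon>0$, some solution eventually stays within $\delta$ of $u^*(f)$. This asks for neither stability nor a rate.

A law *converges at order $\ell$* for $f$ if

$$|u(t)-u^*|\le Ce^{-\lambda\epsilon^\ell t}|u(0)-u^*|+C\epsilon,\qquad t\ge0, \tag{3}$$

for all small $\epsilon>0$, all $u(0)$ in a fixed neighborhood of $u^*$, and all $z(0)$ in any given bounded set. Let $\ell^*$ be the least order at which a single law converges for all $f$ near $f^0$. Define $\ell_0^*$ in the same way for memoryless laws.

The averaged dynamics of (2) are polynomials in the derivatives of $f$, and we must record which monomials can occur. Write $y$ for $f(u)$, and $p_{k,\alpha}$ for $\partial^\alpha f_k(u)$ when $\alpha\ne0$. For a monomial $\mu$ in the variables $p$, let $\deg\mu$ be the sum of the multi-indices of its factors. Its *weight* $|\mu|$ is the sum of the entries of $\deg\mu$. Put

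$$S_i(\mu)=\{i\}\cup\operatorname{supp}(\deg\mu).$$

Let $\mathcal E_i^m$ be the space of polynomials $\sum_\mu c_\mu(u,y)\mu$ with smooth coefficients in which every nonzero term satisfies the following conditions, where $r=m+1-|\mu|$ is called its *radius*:

- **(E1)** $r\ge1$.
- **(E2)** If $\mu=p_{k,\alpha}\mu'$, then $d(k,S_i(\mu'))\le r$.
- **(E3)** If $c_\mu$ depends on $u_k$ or $y_k$, then $d(k,S_i(\mu))\le r$.

Thus $\mathcal E_i^0$ consists of the smooth functions of the measurements of agent $i$. These spaces increase with $m$ and are closed under integration over a parameter such as time. Below, $\partial_j$ acts on such polynomials by the chain rule.

*Lemma 2.1:* Let $Q\in\mathcal E_i^m$.

1. If $P\in\mathcal E_i^{m'}$, then $PQ\in\mathcal E_i^{m+m'}$.
2. If $P\in\mathcal E_j^{m'}$, then $P\,\partial_jQ\in\mathcal E_i^{m+m'+1}$.

*Proof:* It suffices to treat single terms $Q=c\mu$ and $P=c'\nu$, with radii $r$ and $r'$. In the first claim the new radius is $r+r'-1\ge\max(r,r')$. Appending factors only enlarges the sets $S_i$, so all conditions persist.

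In the second claim there are two cases. Suppose first that $\partial_j$ acts on the argument $u_j$ of $c$. Then $d(j,S_i(\mu))\le r$ by (E3), and the new radius is $r+r'$. The conditions inherited from $Q$ persist. A condition inherited from $P$ has the form $d(k,S_j(\nu'))\le r'$, and it implies $d(k,S_i(\mu\nu'))\le r+r'$.

Otherwise $\partial_j$ acts on an argument $y_k$ and creates a factor $p_{k,e_j}$, or it turns a factor $p_{k,\alpha}$ into $p_{k,\alpha+e_j}$. The new radius is $r+r'-1$. The new or altered factor satisfies (E2), by (E3) or (E2) for $Q$ respectively. This factor also puts $j$ into the support of the degree. Hence the conditions inherited from $P$ persist, as do the remaining ones from $Q$. ■

*Lemma 2.2:* For every law there are $Z_i^m\in\mathcal E_i^{m-1}$, $m\ge1$, independent of $f$, with the following property. Fix $f$, an integer $M\ge1$, a compact set $K$ and a bounded set of values $z(0)$. For small $\epsilon$ and integer $t\ge0$, every solution with $u\in K$ on $[0,t+1]$ satisfies

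$$u(t+1)-u(t)=\sum_{m=1}^M\epsilon^mZ^m(u(t))+O\big(\epsilon^{M+1}+\epsilon e^{-\lambda t}\big). \tag{4}$$

Here $Z^m(u)$ is evaluated on the value and derivatives of $f$ at $u$.

*Proof:* We first eliminate the filters by the usual slow manifold expansion. Set $\zeta_k=\sum_{m=0}^M\epsilon^m\zeta_k^m(t,u)$. Let $G_k$ be $g_k$ evaluated at $z_k=\zeta_k$, and let $G_k^m$ be its Taylor coefficients in $\epsilon$. Define the $\zeta_k^m$ recursively as the periodic solutions of

$$
\partial_t\zeta_k^0=A_k\zeta_k^0+h_k,\qquad
\partial_t\zeta_k^m=A_k\zeta_k^m-\sum_j\sum_{a+b=m-1}G_j^a\,\partial_j\zeta_k^b .
$$

By exponential stability, each periodic solution is unique and is a weighted time integral of the forcing. The entries of $\zeta_k^0$ lie in $\mathcal E_k^0$, and so do all derivatives of $g_k$ evaluated at $(z_k,\epsilon)=(\zeta_k^0,0)$. Induction with Lemma 2.1 shows that $G_k^m$ and the entries of $\zeta_k^m$ lie in $\mathcal E_k^m$.

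While $u\in K$, the filter states are bounded. The error $w=z-\zeta$ then satisfies

$$\dot w=A(t)w+O(\epsilon|w|)+O(\epsilon^{M+1}),\qquad A=\operatorname{diag}(A_k).$$

So $|w|\le C(e^{-\lambda t}+\epsilon^{M+1})$. By Gronwall's inequality, over one period we may replace (2) by $\dot u=\epsilon G(t,u,\epsilon)$, within the error allowed in (4).

Put $X_t=\sum_jG_j(t,\cdot,\epsilon)\partial_j$. Iterating $\frac{d}{dt}\varphi(u)=\epsilon X_t\varphi(u)$ shows that one period of this equation changes $u_i$ by

$$\sum_{s=1}^M\epsilon^s\int_{0<t_1<\dots<t_s<1}X_{t_1}\cdots X_{t_s}u_i\;dt_1\cdots dt_s+O(\epsilon^{M+1}). \tag{5}$$

Let $Z_i^m$ be the coefficient of $\epsilon^m$. It does not depend on $M\ge m$, and it lies in $\mathcal E_i^{m-1}$ by Lemma 2.1. ■

## III. The Order of Welfare Seeking

### A. The Lower Bound

Put $\sigma_l=\sum_kp_{k,e_l}$, which represents $\partial_lW$. Call $p$ *critical* if $\sigma_1=\dots=\sigma_n=0$.

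*Lemma 3.1:* Let $Q\in\mathcal E_i^{m-1}$ and fix $(u,y)$. If $Q$ vanishes at all critical $p$ but not at all $p$, then $m\ge\beta_i$.

*Proof:* For $\xi\in\mathbb R^n$, the scaling $p_{k,\alpha}\mapsto\xi^\alpha p_{k,\alpha}$ maps critical points to critical points. So each part of $Q$ with a fixed degree vector also vanishes at all critical $p$. Take a nonzero part $Q_\theta$, with degree $\theta$ and weight $s$.

We claim that there is an index $l$ such that all $n$ variables $p_{1,e_l},\dots,p_{n,e_l}$ occur in $Q_\theta$. Otherwise, choose one missing variable for each $l$. Any $p$ can be made critical by changing only these variables, so $Q_\theta$ would vanish identically.

Let $S=\{i\}\cup\operatorname{supp}(\theta-e_l)$, so that $|S|\le s$. For every $k$, some monomial of $Q_\theta$ has the form $p_{k,e_l}\mu'$, and then $S_i(\mu')=S$. By (E1) and (E2), $S$ is $r$-dominating with $r=m-s\ge1$. Hence $\beta_i\le|S|+r\le m$. ■

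*Theorem 1:* Let $f^0$ satisfy Assumption 1, and let the law (2) be consistent. Then $u^0$ has a neighborhood $U$ with the following property. For $f=f^0$, bounded $z(0)$ and small $\epsilon$, every solution with $u\in U$ on $[0,T]$ satisfies

$$|u_i(T)-u_i(0)|\le C\big(\epsilon+\epsilon^{\beta_i}T\big),\qquad i\in V. \tag{6}$$

In particular, $\ell^*\ge\beta$.

*Proof:* Take $M=n+2$, and let $p$ range over derivatives of order at most $M$. By adding a small polynomial to $f^0$, we can prescribe its value $y$ and derivatives $p$ at a point $u$, for any $(u,y,p)$ close to the nominal data. Choose an open box $U\times Y\times\mathcal P$ about those data, small enough that consistency applies to all the resulting utilities $f$. When $p$ is critical, $u=u^*(f)$.

Let $m\le M$, and suppose that $Z^1,\dots,Z^{m-1}$ vanish for all $(u,y)\in U\times Y$ and all $p$. Take one of the utilities just described, with $p$ critical. Consistency gives solutions that eventually stay arbitrarily close to $u^*(f)$. Their filter states eventually obey a bound independent of $\epsilon$, so (4) applies after an integer shift of time.

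If $Z^m(u^*(f))$ were nonzero, the increments (4) in its direction would eventually exceed a positive multiple of $\epsilon^m$. This is impossible for a bounded solution. Thus $Z^m$ vanishes on a relatively open subset of the linear space of critical $p$. Being a polynomial, it vanishes on that whole space, for each $(u,y)\in U\times Y$.

By Lemma 3.1, $Z_i^m$ vanishes identically over $U\times Y$ whenever $m<\beta_i$. Put $b=\min_i\beta_i$. Induction gives $Z^m=0$ for $m<b$. One more step gives $Z_i^b=0$ for every $i$ with $\beta_i=b+1$, and no $\beta_i$ is larger than that. Shrink $U$ so that $f^0(U)\subset Y$, and sum (4) to obtain (6).

Finally, suppose a law converges at order $\ell$ for all $f$ near $f^0$. It is then consistent. Choose $i$ with $\beta_i=\beta$, and start at $u^0+\eta e_i$ with $\eta>0$ small and fixed. By (3), the solution stays in $U$ and comes within $\eta/2$ of $u^0$ in time $O(\epsilon^{-\ell})$. Now (6) gives $\eta/2\le C(\epsilon+\epsilon^{\beta-\ell})$ for all small $\epsilon$, so $\ell\ge\beta$. ■

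### B. A Matching Law

*Assumption 2:* $\partial_jf_i(u^*)\ne0$ for all $j\ne i$.

Both of our constructions use the following convergence lemma.

*Lemma 3.2:* Let Assumption 1 hold, and let $Z=-\operatorname{diag}(a_i(u))\nabla W$ with $a_i$ smooth and $a_i(u^*)>0$. Let $w=z-\bar z(u,\epsilon)$ for some smooth $\bar z$. Suppose that, for $u$ near $u^*$, bounded $w$ and small $\epsilon$, the period map $(u,w)\mapsto(u^+,w^+)$ of a law satisfies

$$|u^+-u-\epsilon^\ell Z(u)|\le C\epsilon^{\ell+1}+C\epsilon|w|,\qquad |w^+|\le\tfrac12|w|+C\epsilon^\ell. \tag{7}$$

Then the law converges at order $\ell$. For memoryless laws the same holds with $w$ omitted.

*Proof:* Put $x=u-u^*$ and $\|x\|^2=\sum_ix_i^2/a_i(u^*)$. In this inner product,

$$\langle x,Z\rangle=-x^T\nabla^2W(u^*)x+O(|x|^3).$$

So on a small ball,

$$\|x^+\|\le(1-\lambda\epsilon^\ell)\|x\|+C_1\epsilon^{\ell+1}+C_1\epsilon|w|.$$

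The function $L=\|x\|+4C_1\epsilon|w|$ therefore satisfies $L^+\le(1-\lambda\epsilon^\ell)L+C\epsilon^{\ell+1}$. For small $\epsilon$, this keeps solutions that start in the ball of half the radius inside the ball, while (7) keeps $w$ bounded. Iteration gives (3) at integer times. Between them, $u$ moves by $O(\epsilon)$. ■

For each $i$, fix an optimal pair $(S^i,r_i)$ in (1), and put

$$\tau_i=\prod_{v\in S^i\setminus\{i\}}\partial_vf_i .$$

*Theorem 2:* For every graph $\mathcal G_c$ and every choice of $n$ signs, there is a law that converges at order $\beta$ for every $f$ that satisfies Assumptions 1 and 2 and whose numbers $\tau_i(u^*)$ have these signs. Consequently, if $f^0$ satisfies both assumptions, then

$$\ell^*=\beta .$$

There is also a law, depending only on $\mathcal G_c$, that converges at order $2\beta-2$ for every $f$ satisfying both assumptions.

*Proof:* Divide the period into finitely many slots. Give each slot a smooth nonnegative function $\rho(t)$, supported inside it and with integral one. In each slot, one of two operations takes place.

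- *Sample.* An agent runs $\dot z=\rho(t)(\phi-z)$, where $z$ is a scalar register and $\phi$ is one of its measurements. This replaces $z$ by $e^{-1}z+(1-e^{-1})\phi$.
- *Move.* Agent $j$ runs $\dot u_j=\epsilon\rho(t)\chi$, where $\chi$ is a polynomial in $\epsilon$ and its own registers.

Every register will be sampled once per period, so the result is a law of the form (2).

A *probe* uses four slots and two new registers of a receiving agent. The receiver samples $\phi$ into the first register. The sender $j$ moves by $\epsilon\chi$. The receiver samples $\phi$ into the second register, and the sender moves by $-\epsilon\chi$. Sender and receiver may coincide. We require $\chi$ to involve only registers of earlier probes, so $u$ is restored exactly. The *output* is the second register minus the first.

Let $\bar z(u,\epsilon)$ be the register values that would result if every sample overwrote its register completely. At these values the output is

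$$\phi(u+\epsilon\chi e_j)-\phi(u)=\epsilon\chi\,\big(\partial_j\phi(u)+O(\epsilon)\big).$$

For each agent $i$, with $(S,r)=(S^i,r_i)$, schedule the following probes. All outputs are stated at $z=\bar z$.

1. For each $v\in S\setminus\{i\}$, probe from $v$ to $i$ with $\chi=1$ and $\phi=f_i$. The output is $\kappa_v=\epsilon(\partial_vf_i+O(\epsilon))$.
2. For each $k\in V$, choose agents $j_1,\dots,j_r$ with $j_1\in N_k$, $j_{m+1}\in N_{j_m}$ and $j_r=:v(k)\in S$. Repetitions are allowed. Probe from $i$ to $j_1$ with $\chi=1$ and $\phi=f_k$. Then probe from each $j_m$ to $j_{m+1}$, with $\chi$ the preceding output and $\phi=u_{j_m}$. Agent $v(k)$ now holds $\epsilon^r(\partial_if_k+O(\epsilon))$.
3. If $v(k)\ne i$, probe from $v(k)$ to $i$, with $\chi$ this last output and $\phi=f_i$.

Let $\Delta_k$ be the final output of the chain for $k$. Agent $i$ holds it, and whether or not $v(k)=i$,

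$$\Delta_k\prod_{v\in S\setminus\{i,v(k)\}}\kappa_v=\epsilon^{\beta_i-1}\big(\tau_i\,\partial_if_k+O(\epsilon)\big). \tag{8}$$

After all the probes, each agent $i$ makes one last move. Its $\chi$ is the sum over $k$ of the left side of (8), multiplied by $-\epsilon^{\beta-\beta_i}$ and by the given sign of $\tau_i$. At $z=\bar z$ and near $u^*$, this move is

$$-\epsilon^\beta|\tau_i|\,\partial_iW+O(\epsilon^{\beta+1}).$$

It remains to account for $w=z-\bar z$. A sample multiplies the error of its register by $e^{-1}$, and adds $O(\epsilon)$ times the errors of earlier registers. After the probes, the error is therefore at most $(e^{-1}+C\epsilon)|w|$. This changes the last moves by $O(\epsilon|w|)$. Those moves in turn change $\bar z$ by $O(\epsilon^\beta+\epsilon|w|)$. So (7) holds with $\ell=\beta$, and Lemma 3.2 applies. The signs are constant near $f^0$, so Theorem 1 gives $\ell^*=\beta$.

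For the last claim, replace the sign by

$$\prod_{v\in S\setminus\{i\}}\kappa_v=\epsilon^{|S|-1}\big(\tau_i+O(\epsilon)\big).$$

The gain becomes $\tau_i^2>0$. Since $\beta_i+|S|-1\le2\beta-2$, a nonnegative power of $\epsilon$ in place of $\epsilon^{\beta-\beta_i}$ brings every agent to order $2\beta-2$. ■

The construction works for any pairs $(S^i,r_i)$ allowed in (1), at order $\max_i(|S^i|+r_i)$. If $\mathcal G_c$ is connected with diameter $D$, taking $S^i=\{i\}$ gives order $D+1$ without Assumption 2.

### C. Removing the Filters

A *local field* is a vector field $\phi(u_{N_k},f_{N_k}(u))\partial_k$ with $\phi$ smooth. Let $\mathcal L_m$ be the span of iterated Lie brackets of at most $m$ local fields. Say that agent $k$ *has $Q$ at order $m$* if $u_k^aQ\,\partial_k\in\mathcal L_m$ for every integer $a\ge0$, by identities that hold for all $f$. Each agent has all smooth functions of its measurements at order one.

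In the next lemma, rule 2 adapts the path brackets of [9]. Rules 3 and 4 are identities of the kind used to generate Lie algebras of vector fields in [14].

*Lemma 3.3:* Let agent $k$ have $Q$ at order $m$, and let agent $j$ have $P$ at order $m'$. Then agent $k$ has

1. $\partial_lQ$ at order $m+1$, for every $l$;
2. $P$ at order $m'+1$, if $j$ is a neighbor of $k$;
3. $PQ$ at order $m+m'$, if $j=k$;
4. $P\,\partial_jQ$ at order $m+m'+1$, if $j\ne k$.

*Proof:* Write $x=u_k$. The bracket $[\partial_l,x^aQ\partial_k]$ equals $x^a(\partial_lQ)\partial_k$, plus the term $ax^{a-1}Q\partial_k\in\mathcal L_m$ when $l=k$. This proves rule 1. Rules 2 and 3 follow from

$$
\begin{aligned}
x^aP\,\partial_k&=[P\partial_j,\;u_jx^a\partial_k]+[x^a\partial_k,\;u_jP\partial_j],\\
2PQ\,\partial_k&=[P\partial_k,\;xQ\partial_k]-[xP\partial_k,\;Q\partial_k].
\end{aligned}
$$

For rule 4, put

$$B=[Q\partial_k,P\partial_j]=Q(\partial_kP)\partial_j-P(\partial_jQ)\partial_k.$$

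Then $xB=[xQ\partial_k,P\partial_j]$, and

$$P(\partial_jQ)\,\partial_k=B-[\partial_k,xB]+[x\partial_k,B].$$

In rules 3 and 4, replace $Q$ by $x^aQ$ to obtain the other powers of $x$. ■

*Theorem 3:* Let $f^0$ satisfy Assumptions 1 and 2. Then $\beta\le\ell_0^*\le\beta+1$. If $\mathcal G_c$ is connected with diameter $D$, then also $\ell_0^*\le D+1$. If $\mathcal G_c$ has no edges, then

$$\ell_0^*=n+2=\beta+1 .$$

*Proof:* Theorem 1 gives $\ell_0^*\ge\beta$. We prove the upper bounds in Steps 1 and 2, and the lower bound $n+2$ in Steps 3–5.

*Step 1: a descent field.* Fix $i$, put $(S,r)=(S^i,r_i)$ and $s=|S|$, and define

$$\psi=\pm\big(f_i-f_i^0(u^0)\big)^{s-1},\qquad a_i=\Big(\prod_{v\in S\setminus\{i\}}\partial_v\Big)\psi .$$

For the nominal utilities, $a_i(u^0)=\pm(s-1)!\,\tau_i(u^0)$. Choose the sign that makes this positive. Then $a_i(u^*(f))>0$ for all $f$ near $f^0$.

Each $f_k$ is seen by an agent within distance $r-1$ of some $v\in S$. By rules 1 and 2, $v$ has $\partial_if_k$ at order $r+1$.

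If $v=i$, apply rule 3 with $Q=a_i$, which $i$ has at order $s$. If $v\ne i$, write $a_i=\partial_vQ$, where $i$ has $Q$ at order $s-1$, and apply rule 4. In both cases $i$ has $a_i\partial_if_k$ at order $r+s+1$. Hence

$$Z=-\sum_ia_i(\partial_iW)\,\partial_i\in\mathcal L_{\beta+1}.$$

On a connected graph, rules 1 and 2 alone give $-\nabla W\in\mathcal L_{D+1}$.

*Step 2: realization.* We use the classical commutator construction. Let $\Psi=\mathrm{id}+\epsilon^aX+\cdots$ and $\Psi'=\mathrm{id}+\epsilon^bX'+\cdots$ be smooth families of maps, with $a,b\ge1$. Taylor expansion gives

$$\Psi'\circ\Psi-\Psi\circ\Psi'=\epsilon^{a+b}[X,X']+O(\epsilon^{a+b+1}).$$

Therefore

$$(\Psi\circ\Psi')^{-1}\circ\Psi'\circ\Psi=\mathrm{id}+\epsilon^{a+b}[X,X']+O(\epsilon^{a+b+1}).$$

Write $Z\in\mathcal L_\ell$ as a sum of brackets of local fields. In a bracket of $m$ fields, give one field the flow time $\epsilon^{\ell-m+1}$ and the others the flow time $\epsilon$, and form the corresponding iterated commutator of flows. Composing these maps over all the brackets gives $\mathrm{id}+\epsilon^\ell Z+O(\epsilon^{\ell+1})$.

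Running the constituent flows in successive smooth slots defines a memoryless law. Lemma 3.2 proves both upper bounds.

*Step 3: freezing the actions.* Now let $\mathcal G_c$ have no edges, so that every $\beta_i$ equals $n+1$. Consider any consistent memoryless law. The proof of Theorem 1 gives a box $U\times Y$ over which $Z^1,\dots,Z^n$ vanish, and over which $Z^{n+1}$ vanishes at all critical $p$. It suffices to show that $Z^{n+1}=0$ there, since (6) then holds with exponent $n+2$.

Apply the proof of Lemma 3.1 with $m=n+1$. It forces $S=V$ and $s=n$. So every nonzero part of $Z_i^{n+1}$ has weight $n$ and degree $\mathbf 1-e_i+e_l$ for some $l$.

Fix $\bar u\in U$, and let $\bar Z^m$ be the coefficients of the frozen law

$$\dot u_k=\epsilon\,g_k(t,\bar u_k,f_k(u),0). \tag{9}$$

By (5), $\bar Z^m$ is the part of weight $m-1$ of $Z^m$ at $\bar u$. Thus, for $y\in Y$, we have $\bar Z^m=0$ for $m\le n$, and $\bar Z^{n+1}$ equals $Z^{n+1}$ at $\bar u$.

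Let $Q_{il}$ be the part of $\bar Z_i^{n+1}$ with degree $\mathbf 1-e_i+e_l$. It is a sum of time integrals of expressions

$$(\phi_{n+1}\partial_{k_{n+1}})\cdots(\phi_2\partial_{k_2})\,\phi_1,\qquad k_1=i. \tag{10}$$

Here $\phi_m$ depends on $u$ only through $f_{k_m}$. Among $k_1,\dots,k_{n+1}$, agent $l$ occurs twice and every other agent once.

For $k\ne l$, the derivative $\partial_k$ therefore never falls on $f_k$. In particular, $Q_{il}$ does not contain $p_{k,e_k}$, and we can use this variable to make $\sigma_k=0$. It follows that $Q_{il}$ vanishes whenever $\sigma_l=0$. Hence

$$Q_{il}=P_{il}\,\sigma_l,$$

where $P_{il}$ has degree $\mathbf 1-e_i$ and coefficients smooth in $y$.

*Step 4: $P_{il}=0$ for $i\ne l$.* We claim that no monomial of $Q_{il}$ has both derivatives $\partial_l$ on the same utility $f_k$, whether in one factor or in two. For $k=l$ this follows from (10), because the rightmost $\partial_l$ has no function of $f_l$ to its right.

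For $k\ne l$, fix the values and derivatives of all the other utilities. Each expression (10) contains exactly one function of $f_k$, so

$$Q_{il}=\sum_\alpha\partial^\alpha\big[\psi_\alpha(f_k)\big]$$

for some smooth functions $\psi_\alpha$ of one variable. The part that is linear in the derivatives of $f_k$ is $\sum_{\alpha\ne0}\psi_\alpha'(y_k)p_{k,\alpha}$.

The product $P_{il}\sigma_l$ contains no variable with $\alpha_l=2$. For such $\alpha$, the function $\psi_\alpha$ is thus constant on the $k$th side of the box $Y$, and it contributes nothing. This proves the claim.

Each monomial of $P_{il}$ contains exactly one $\partial_l$. Let $P^{(k)}$ collect those in which it falls on $f_k$. The part of $P_{il}\sigma_l$ with both derivatives $\partial_l$ on $f_k$ is $P^{(k)}p_{k,e_l}$. By the claim, every $P^{(k)}$ is zero.

*Step 5: $P_{ll}=0$.* We now have $\bar Z_l^{n+1}=P_{ll}\,\partial_lW$. Take polynomial utilities with $f(0)\in Y$ such that no $f_k$ depends on $u_k$. The field (9) is then divergence free, so its period map preserves volume. Near the origin that map is $\mathrm{id}+\epsilon^{n+1}\bar Z^{n+1}+O(\epsilon^{n+2})$ in $C^1$. Therefore

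$$0=\operatorname{div}\bar Z^{n+1}=\sum_j(\partial_jP_{jj})\,\partial_jW+\sum_jP_{jj}\,\partial_j^2W. \tag{11}$$

Add $u_l^2/2$ to some $f_k$ with $k\ne l$. Equation (11) still holds. At the origin, only the variable $p_{k,2e_l}$ has changed. This variable occurs in no $P_{jj}$ and no $\partial_jP_{jj}$, since their degree vectors have entries at most one. Subtracting the two instances of (11) gives $P_{ll}=0$ at the origin.

Finally, $P_{ll}$ contains no variable $p_{k,\alpha}$ with $\alpha_k>0$. For $k=l$ this follows from its degree, and for $k\ne l$ from Step 3. The utilities just used therefore realize all values of its arguments, so $P_{ll}$ vanishes identically. Since $\bar u$ was arbitrary, $Z^{n+1}=0$ over $U\times Y$. ■

## IV. Rows, Grids and Other Networks

Let $\gamma_r$ be the least size of an $r$-dominating set. Then $\beta$ is at least $\min_{r\ge1}(r+\gamma_r)$ and exceeds it by at most one. Under Assumptions 1 and 2, each value of $\beta$ below is the optimal order $\ell^*$.

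### A. Rows and Grids

Place the agents in a row, and link each to all agents within $h$ positions. Then $\gamma_r=\lceil n/(2rh+1)\rceil$. The arithmetic-geometric mean inequality gives $r+\gamma_r\ge\sqrt{2n/h}-\frac12$. The choice $r=\lceil\sqrt{n/(2h)}\rceil$ gives $r+\gamma_r\le\sqrt{2n/h}+2$. Thus

$$\beta=\sqrt{2n/h}+O(1).$$

For a path, relaying along links alone gives order $D+1=n$. Using the utilities as shortcuts lowers this to $\sqrt{2n}+O(1)$, and no law (2) does better.

On a square grid with $n$ agents, $\gamma_r=\Theta(1+n/r^2)$. Hence $\beta=\Theta(n^{1/3})$, while the diameter is of order $n^{1/2}$.

### B. General Graphs

By (1), $\beta=2$ only for the complete graph. So the second-order step of [1] cannot be retained on any other graph once the consensus filter is replaced by private ones.

If all degrees are at most $\Delta\ge2$, an $r$-dominating set satisfies $n\le|S|\Delta^{r+1}\le\Delta^{|S|+r}$. Thus $\beta\ge\log_\Delta n$, and no fixed order suffices for a growing family of bounded degree.

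In the other direction, connected graphs with $n\ge r+1$ have $\gamma_r\le n/(r+1)$ [15]. Taking $r=\lceil\sqrt n\rceil-1$ gives $\beta\le2\sqrt n+1$ for every connected graph.

### C. Scope

Theorem 1 concerns laws of the form (2) that must work for all nearby utilities. It does not cover gains that grow as $\epsilon\to0$, internal states whose decay rate tends to zero, or laws meant only for a known sparse pattern of interactions.

Assumption 2 fails in the wind farm model of [1], where upstream turbines are unaffected by downstream ones. Under Assumption 1 alone, our results on a connected graph give only $\beta\le\ell^*\le D+1$.

## V. Conclusion

Among smooth small-gain laws with private stable filters, the least order of welfare seeking for fully coupled utilities is exactly the domination parameter $\beta$ of the communication graph. This measures what the consensus layer of [1] contributes: it turns a step of order $\epsilon^\beta$ into one of order $\epsilon^2$. Private filters, however large, save at most one order over memoryless feedback.

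Three questions remain. We have not determined which graphs have $\ell_0^*=\beta+1$. For a single law that knows no signs, the best order lies between $\beta$ and $2\beta-2$. The exact order under one-way interactions, such as turbine wakes, is also open.
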